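# Exact design-optimality of Bregman calibration under fixed-size sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Poisson sampling, Bregman calibration with the contrast-entropy generator reproduces the design-optimal regression coefficient exactly. We ask when a generator can do the same for a sample of fixed size. This happens if and only if the joint inclusion probabilities have the product form $\pi_{ij}=\pi_i\pi_j-c_ic_j$, which Hájek obtained as a large-sample approximation for rejective sampling. Our main result determines when the form can be realized exactly. For sample size $2\le n\le N-2$, a design with prescribed inclusion probabilities and product-form joint probabilities exists if and only if $\sum_i\min(\pi_i,1-\pi_i)\ge1$. The optimal generator then belongs to an explicit one-parameter family whose limit is the contrast entropy. The proof constructs an elliptic operator for which all the proposed joint probabilities are harmonic, and the associated diffusion draws the sample. Under these designs a Hájek-type variance formula is exact, and the contrast entropy itself is within a factor $9/8$ of optimal.

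## 1 Introduction

Calibration adjusts design weights so that they reproduce known auxiliary totals (Deville and Särndal, 1992). To first order, a calibration estimator is a regression estimator, and its precision depends on the implied regression coefficient. The coefficient with the smallest design variance involves all the joint inclusion probabilities (Montanari, 1987), which are often difficult to compute and are seldom released with the data.

Building on Kwon et al. (2025), Kim et al. (2026) measure the weight adjustment by a Bregman divergence. The implied coefficient then depends on the generator of the divergence. They show that one generator, the contrast entropy, gives the optimal coefficient under Poisson sampling. This is an identity, valid for every finite population and every choice of auxiliary and study variables.

Most surveys, however, fix the sample size. For rejective sampling and other high-entropy designs, the Poisson weighting is asymptotically efficient once the inclusion probability is included among the auxiliary variables (Berger et al., 2003; Tan, 2013). These results rest on the approximation of Hájek (1964),

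$$
\pi_i\pi_j-\pi_{ij}\approx\frac{\pi_i(1-\pi_i)\,\pi_j(1-\pi_j)}{\sum_k\pi_k(1-\pi_k)},\tag{1.1}
$$

which is justified as the denominator tends to infinity. They do not tell us whether the identity has a fixed-size counterpart.

In this paper we ask: given the inclusion probabilities, is there a fixed-size design for which some generator is exactly design-optimal? We show that there is, unless the design is nearly deterministic, and we locate the boundary exactly.

Our contributions are the following. First, we prove that a fixed-size design admits a design-optimal generator if and only if $\pi_i\pi_j-\pi_{ij}$ factorizes, and we give the generator explicitly. Second, as our main result, we prove that such a design exists if and only if $\sum_i\min(\pi_i,1-\pi_i)\ge1$. This covers every population with all $\pi_i\le1/2$, at every sample size. Third, we derive exact variance properties of these designs and a finite-sample efficiency bound for the contrast entropy. Fourth, we give a martingale procedure that draws the sample.

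Section 2 fixes the notation. Section 3 contains the characterization, the existence theorem and a comparison with earlier work. Section 4 gives the variance properties, Section 5 the sampling procedure, and Section 6 a small example. Section 7 concludes. The proofs are collected in the supplementary material at the end.

## 2 Setting and preliminaries

Let $U=\{1,\dots,N\}$ be a finite population and $S$ a random sample of fixed size $n$. Write $\delta_i=1\{i\in S\}$, $\pi_i=\mathbb E\delta_i$, $\pi_{ij}=\mathbb E(\delta_i\delta_j)$ and $\Delta=\operatorname{Cov}(\delta)$. Since the size is fixed, $\Delta\mathbf 1=0$. Except where stated otherwise, we assume

$$
0<\pi_i<1,\qquad \sum_i\pi_i=n,\qquad 2\le n\le N-2.\tag{2.1}
$$

For $n=1$ or $N-1$ the inclusion probabilities determine the design. Put

$$
d_i=1/\pi_i,\qquad v_i=\pi_i(1-\pi_i),\qquad m_i=\min(\pi_i,1-\pi_i),\qquad M=\sum_im_i .
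$$

A *generator* is a twice continuously differentiable function $G$ on $(1,\infty)$ whose derivative $g$ satisfies $g'>0$. Bregman calibration minimizes

$$
\sum_{i\in S}\{G(\omega_i)-G(d_i)-g(d_i)(\omega_i-d_i)\}
\quad\text{subject to}\quad\sum_{i\in S}\omega_ix_i=\sum_{i\in U}x_i .
$$

Kim et al. (2026, Theorem 4.1) linearize the estimator $\sum_S\omega_iy_i$ as $\sum_Ux_i^\top\beta_g+\sum_Sd_i(y_i-x_i^\top\beta_g)$, where

$$
\beta_g=\Big\{\sum_{i\in U}\frac{\pi_ix_ix_i^\top}{g'(d_i)}\Big\}^{-1}\sum_{i\in U}\frac{\pi_ix_iy_i}{g'(d_i)} .\tag{2.2}
$$

We omit their rescaling of the weights by $n/N$. The design variance of the linearized estimator is $\mathcal V(\beta_g)$, where

$$
\mathcal V(\beta)=\operatorname{Var}\Big\{\sum_{i\in S}d_i(y_i-x_i^\top\beta)\Big\}.
$$

We call $G$ **design-optimal** for a design if $\beta_g$ minimizes $\mathcal V$ for every $y\in\mathbb R^N$ and every auxiliary matrix $X$ of full column rank whose column space contains $\pi=(\pi_1,\dots,\pi_N)^\top$. The contrast entropy, $g'(\omega)=1/\{\omega(\omega-1)\}$, has this property under Poisson sampling.

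*Remark 1.* Calibrating on $\pi$ requires no outside information, since its total is $n$. The requirement cannot be dropped. If $y=\pi$ and $X$ is the indicator of unit 1, then $\mathcal V(0)=0$, whereas every generator gives $\mathcal V(\beta_g)=v_1>0$.

## 3 Design-optimal generators for fixed-size designs

### 3.1 Product designs and their generator

We call a fixed-size design a **product design** if there are positive numbers $c_1,\dots,c_N$ such that

$$
\pi_{ij}=\pi_i\pi_j-c_ic_j\qquad(i\ne j).\tag{3.1}
$$

With $C=\sum_ic_i$, the identity $\Delta\mathbf 1=0$ becomes

$$
c_i(C-c_i)=v_i\qquad(i\in U).\tag{3.2}
$$

For $C\ge1$ define

$$
\gamma(u,C)=\tfrac12\big\{C-\sqrt{C^2-4u(1-u)}\big\}.
$$

This function is nonincreasing in $C$, and $\gamma(\pi_i,1)=m_i$. Hence, whenever $M\ge1$, there is a unique $C\ge1$ such that

$$
\sum_i\gamma(\pi_i,C)=C;\qquad\text{we then put }c_i(\pi)=\gamma(\pi_i,C).\tag{3.3}
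$$

These numbers solve (3.2), and $C=1$ if and only if $M=1$.

**Lemma 3.1.** *Assume (2.1). Suppose that positive numbers $c_i$ satisfy (3.2) and*

$$
c_ic_j\le\min\{\pi_i\pi_j,\ (1-\pi_i)(1-\pi_j)\}\qquad(i\ne j).\tag{3.4}
$$

*Then $M\ge1$ and $c_i=c_i(\pi)$ for all $i$.*

Every product design satisfies (3.4), which says that the probabilities of including both units and of excluding both are nonnegative. Its joint probabilities are therefore determined by $\pi$.

Let $G_C$ be a generator with

$$
g_C'(\omega)=\frac{1}{C\omega^3\gamma(1/\omega,C)}
=\frac{1+\sqrt{1-4(\omega-1)/(C\omega)^2}}{2\,\omega(\omega-1)} .\tag{3.5}
$$

**Theorem 3.1 (Characterization).** *Under (2.1), a fixed-size design admits a design-optimal generator if and only if it is a product design. In that case $G$ is design-optimal if and only if $g'(d_i)/g_C'(d_i)$ does not depend on $i$, where $C$ is given by (3.3).*

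The family (3.5) connects two generators of Kim et al. (2026). At $C=1$ it gives $g'(\omega)=\omega^{-2}$ for $\omega\ge2$, which is empirical likelihood. As $C\to\infty$ it converges to the contrast entropy.

### 3.2 Existence of product designs

Theorem 3.1 is useful only if product designs exist. Solving (3.2) produces a candidate array of joint probabilities, but such an array need not come from any distribution on samples. The following theorem is our main result.

**Theorem 3.2 (Existence).** *Under (2.1), the following statements are equivalent.*

1. *Some fixed-size design with inclusion probabilities $\pi$ admits a design-optimal generator.*
2. *There is a product design with inclusion probabilities $\pi$.*
3. *The equations (3.2) have a positive solution satisfying (3.4).*
4. $\sum_i\min(\pi_i,1-\pi_i)\ge1$.

*If the inequality in statement 4 is strict, there is a product design that gives positive probability to every sample of size $n$. The product design of largest entropy then has the form $\mathbb P(S=s)\propto\exp\big(\sum_{i<j;\ i,j\in s}\theta_{ij}\big)$ with finite $\theta_{ij}$.*

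Statement 4 fails only when $\pi$ is at $\ell_1$ distance less than one from a vector of zeros and ones. By statement 3, the bounds on pairs of units are the only obstruction to the product form.

The proof treats all vectors $\pi$ at once. For arbitrary $N$ and integer $n$, define

$$
\mathcal K=\Big\{\pi\in[0,1]^N:\sum_i\pi_i=n,\ M\ge1\Big\},\qquad
\mathcal O=\{\pi\in\mathcal K\cap(0,1)^N:M>1\}.
$$

The set $\mathcal K$ is compact, and $\mathcal O$ is convex and open in the hyperplane $\sum_i\pi_i=n$. Formula (3.3) applies throughout $\mathcal K$. Put

$$
\Pi_{ii}(\pi)=\pi_i,\qquad \Pi_{ij}(\pi)=\pi_i\pi_j-c_i(\pi)c_j(\pi)\quad(i\ne j).
$$

We say that $\pi$ is *realizable* if some design of size $n$ has $\mathbb E(\delta\delta^\top)=\Pi(\pi)$.

On the boundary $M=1$ there is an explicit design. Let $U_0=\{i:\pi_i\le1/2\}$ and $U_1=U\setminus U_0$, and let $M_0$ and $M_1$ be the sums of $m_i$ over these two sets.

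**Lemma 3.2.** *If $\pi\in\mathcal K$ and $M=1$, then $M_0\in\{0,\frac12,1\}$, and $\pi$ is realized as follows.*

- *If $M_0=1$, add to $U_1$ one unit $i\in U_0$, drawn with probability $m_i$.*
- *If $M_0=0$, remove from $U_1$ one unit $j$, drawn with probability $m_j$.*
- *If $M_0=\frac12$, take $S=U_1$ with probability $\frac12$. Otherwise add $i\in U_0$ and remove $j\in U_1$, drawn independently with probabilities $2m_i$ and $2m_j$.*

To pass from the boundary to the interior, we construct a differential operator that annihilates every $\Pi_{ij}$. Let $\mathbb H=\{u\in\mathbb R^N:\mathbf 1^\top u=0\}$. At $\pi\in\mathcal O$, let $P=I-c\mathbf 1^\top/C$ be the projection onto $\mathbb H$ along $c=c(\pi)$. Let $Dc[u]$ be the derivative of $c(\pi)$ in the direction $u\in\mathbb H$, and define $L:\mathbb H\to\mathbb H$ by $Lu=P\,Dc[u]$. Set

$$
\Sigma(\pi)=\sum_{k\ge0}(L^kP)(L^kP)^\top,\qquad \mathcal Af=\operatorname{tr}(\Sigma\,D^2f),\tag{3.6}
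$$

where $D^2f$ is the Hessian of $f$ along the hyperplane.

**Lemma 3.3 (Harmonicity).** *On $\mathcal O$, the spectral radius of $L$ is at most $1/C<1$. The matrix $\Sigma$ is a smooth function of $\pi$ and is positive semidefinite with range $\mathbb H$. Moreover, $\mathcal A\Pi_{ij}=0$ for all $i,j$.*

A linear inequality that holds for the moments of every design thus corresponds to an $\mathcal A$-harmonic function of $\pi$. The maximum principle carries the inequality from the boundary of $\mathcal O$ to its interior.

### 3.3 Relation to earlier work

**Optimal calibration.** Berger et al. (2003) and Tan (2013) approach Montanari's estimator using only first-order probabilities, with the design variables included among the regressors. We take that device from their work. Their efficiency statements are asymptotic. Theorems 3.1 and 3.2 decide, for each finite population, whether the optimal coefficient can be matched exactly.

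**Approximate joint probabilities.** The product form is due to Hájek (1964, 1981). Berger (1998) extended the resulting variance approximation to other high-entropy designs, and Boistard et al. (2012) refined the expansion for rejective sampling. Equation (3.2) is the known fixed-point correction that gives the approximation the right diagonal (Deville and Tillé, 2005; Matei and Tillé, 2005). In that work the formula approximates a given design. Here we show that it is the exact covariance of a design.

**Prescribed joint probabilities.** Sinha (1973), Gabler and Schweigkoffer (1990) and Bondesson (2012) study designs with preassigned second-order probabilities. The exponential form in Theorem 3.2 is Bondesson's conditional Poisson design of order two. For general arrays, deciding whether given second moments belong to binary variables is NP-complete (Pitowsky, 1991). To our knowledge, no existence criterion for the product form has been given before.

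**Martingale sampling.** The splitting and cube methods of Deville and Tillé (1998, 2004) move $\pi$ along a martingale and so preserve the first-order probabilities. We follow this idea. The new step is the covariance (3.6), which preserves the prescribed second-order probabilities as well.

## 4 Finite-sample properties

Throughout this section the design is a product design satisfying (2.1), and $q_i=Cc_i$.

**Theorem 4.1.** *We have $v_i\le q_i\le m_i$ and $C^2=\sum_iq_i$. In addition:*

*(a) For every $y$,*

$$
\operatorname{Var}\Big(\sum_{i\in S}d_iy_i\Big)=\min_{\alpha}\sum_{i\in U}q_i(d_iy_i-\alpha)^2 .\tag{4.1}
$$

*This is at most the variance of the Hansen–Hurwitz estimator based on $n$ draws with replacement and probabilities $\pi_i/n$.*

*(b) For $i\ne j$, $(1-C^{-2})\pi_i\pi_j\le\pi_{ij}<\pi_i\pi_j$.*

*(c) Among fixed-size designs with inclusion probabilities $\pi$, the product designs are exactly those that maximize $\det\operatorname{Cov}(\delta_1,\dots,\delta_{N-1})$.*

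Part (c) is a second-moment counterpart of the maximum-entropy property of rejective sampling. By part (b), when $M>1$ the Sen–Yates–Grundy estimator

$$
\sum_{i<j;\ i,j\in S}\frac{c_ic_j}{\pi_i\pi_j-c_ic_j}\,(d_iy_i-d_jy_j)^2
$$

is nonnegative and unbiased for (4.1). Both this estimator and the optimal generator can be computed from the sampled $\pi_i$ and the single number $C$.

An analyst who does not know $C$ can use the contrast entropy at little cost.

**Theorem 4.2.** *Let $\beta_{\rm ce}$ be the coefficient (2.2) for the contrast entropy. For every $y$ and every full-rank $X$ whose column space contains $\pi$,*

$$
\mathcal V(\beta_{\rm ce})\le\Big(1+\frac1{8C^4}\Big)\min_\beta\mathcal V(\beta).
$$

*The contrast entropy is exactly design-optimal if and only if all the $v_i$ are equal.*

Since $C^2\ge\max(1,\sum_iv_i)$, the relative loss is at most $1/8$, and at most $1/\{8(\sum_iv_i)^2\}$.

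*Remark 2.* Suppose that product designs are used independently within strata. Calibrate on $\pi_i$ separately in each stratum, and use the generator $G_{C_h}$ in stratum $h$. The sufficiency argument for Theorem 3.1 applies block by block, so the resulting coefficient is again optimal.

## 5 Drawing the sample

The operator $\mathcal A$ is twice the infinitesimal generator of a diffusion, which yields a sampling procedure. Start from $\pi\in\mathcal K$ and repeat the following steps.

1. Include the units whose current probability is one, exclude those whose probability is zero, and remove both kinds from the list.
2. If the remaining vector has $M=1$, complete the sample by Lemma 3.2 and stop.
3. Otherwise run $d\pi_\tau=\Sigma(\pi_\tau)^{1/2}\,dW_\tau$, with $W$ a standard Brownian motion, until it reaches the boundary of $\mathcal O$. Return to step 1.

**Proposition 1.** *The procedure ends almost surely after at most $N$ runs of step 3. Its output has size $n$ and satisfies $\mathbb E(\delta\delta^\top)=\Pi(\pi)$.*

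## 6 Numerical illustration

Let $N=4$, $n=2$ and $\pi=(0.2,0.4,0.6,0.8)$, so that $M=1.2$. Equation (3.3) gives $C=1.0477$, $c_1=c_4=0.1856$ and $c_2=c_3=0.3383$. Table 1 compares the product design with the design of Sampford (1967).

**Table 1.** Sample probabilities of two designs with the same inclusion probabilities.

| Sample | {1,2} | {1,3} | {1,4} | {2,3} | {2,4} | {3,4} |
|---|---|---|---|---|---|---|
| Product | 0.0172 | 0.0572 | 0.1256 | 0.1256 | 0.2572 | 0.4172 |
| Sampford | 0.0277 | 0.0535 | 0.1188 | 0.1188 | 0.2535 | 0.4277 |

The form (3.1) forces $\Delta_{12}\Delta_{34}=\Delta_{13}\Delta_{24}=\Delta_{14}\Delta_{23}$. For the product design all three equal $0.00394$. For Sampford's design they are $0.00273$, $0.00443$ and $0.00499$, so that design admits no design-optimal generator.

For $\pi=(0.2,0.2,0.8,0.8)$ we have $M=0.8$. The symmetric solution of (3.2) gives $\pi_{12}=0.04-0.16/3<0$. By Theorem 3.2, no fixed-size design with these inclusion probabilities admits a design-optimal generator.

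## 7 Discussion

The exact optimality of the contrast entropy under Poisson sampling has a fixed-size counterpart. The design must have Hájek's product form, the generator must agree with $G_C$ in curvature at the design weights, up to scale, and such a pair exists precisely when $\sum_i\min(\pi_i,1-\pi_i)\ge1$.

As in Kim et al. (2026), optimality refers to the coefficient of the linearized estimator. We make no claim about the exact mean squared error of the nonlinear calibration estimator. When $\sum_iv_i$ is large, rejective sampling with the contrast entropy is already efficient to first order, and what our construction adds is exactness at every sample size.

The procedure of Section 5 runs in continuous time, and we have not analysed its discretization. It also remains open whether the variance approximation of Deville and Tillé (2005) can be realized exactly under overlapping balancing constraints.

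## Supplementary material: proofs

### A.1 Proof of Lemma 3.1

Suppose that $C<1$. Then $c_i(1-c_i)>c_i(C-c_i)=m_i(1-m_i)$, so $c_i>m_i$ for every $i$. Since $N\ge3$, there are two units with $\pi_i,\pi_j\le1/2$ or with $\pi_i,\pi_j\ge1/2$. For these, (3.4) gives $c_ic_j\le m_im_j$, a contradiction. Hence $C\ge1$.

Next suppose that some $c_i$, say $c_1$, exceeds $C/2$. Put $r=C-c_1=\sum_{j\ne1}c_j<C/2$, so that $r(C-r)=v_1\le1/4$. On $[0,r]$ define

$$
h(x)=\tfrac12-\tfrac12\sqrt{1-4x(C-x)}=\tfrac12-\tfrac12\sqrt{(C-2x)^2-(C^2-1)} .
$$

For $k\ge0$ the map $z\mapsto\sqrt{z^2-k}$ is concave on $z\ge\sqrt k$, so $h$ is convex. Also $h(0)=0$, $h(r)=m_1$, and $h(c_j)=m_j$ for $j\ne1$. A convex function vanishing at zero is superadditive, and therefore $\sum_{j\ne1}m_j\le m_1$.

Let $\epsilon_j=1$ if $\pi_j\le1/2$ and $\epsilon_j=-1$ otherwise. Then $\pi_j\equiv\epsilon_jm_j\pmod 1$. Since $\sum_i\pi_i$ is an integer,

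$$
m_1=\operatorname{dist}\Big(\sum_{j\ne1}\epsilon_jm_j,\ \mathbb Z\Big)\le\Big|\sum_{j\ne1}\epsilon_jm_j\Big|\le\sum_{j\ne1}m_j\le m_1 .
$$

Equality holds throughout, so the signs $\epsilon_j$, $j\ne1$, all agree. If they are positive, then $n=\pi_1+m_1<2$. If they are negative, then $N-n=1-\pi_1+m_1<2$. Both contradict (2.1).

Thus every $c_i$ is the smaller root of (3.2), that is, $c_i=\gamma(\pi_i,C)\le m_i$. Summing gives $M\ge C\ge1$, and uniqueness in (3.3) gives $c_i=c_i(\pi)$. ∎

### A.2 Proof of Theorem 3.1

Put $a_i=\pi_i^3/g'(d_i)>0$, $A=\operatorname{diag}(a)$, $\check y_i=d_iy_i$ and $\check x_i=d_ix_i$. Then $\beta_g$ is the weighted least squares coefficient of $\check y$ on $\check X$ with weights $a_i$, and

$$
\mathcal V(\beta)=(\check y-\check X\beta)^\top\Delta(\check y-\check X\beta).
$$

The column space of $\check X$ contains $\mathbf 1$. Writing $e=\check y-\check X\beta_g$, we have $\check X^\top Ae=0$, and $\beta_g$ minimizes $\mathcal V$ if and only if $\check X^\top\Delta e=0$. Let $R=A-aa^\top/\sum_ia_i$.

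Suppose that $G$ is design-optimal. Equip $\mathbb H_a=\{z:a^\top z=0\}$ with the inner product $z^\top Az'$, and let $T$ be the operator on $\mathbb H_a$ that represents the form $z^\top\Delta z'$. Take orthogonal $z,e\in\mathbb H_a$ with $z\ne0$, and choose $\check X=(\mathbf 1,z)$ and $\check y=e$. Then $\beta_g=0$, and optimality gives $z^\top\Delta e=0$. Hence every $z$ is an eigenvector of $T$, and $T=\eta I$ for a scalar $\eta$.

The forms $\Delta$ and $\eta R$ therefore agree on $\mathbb H_a$. Both annihilate $\mathbf 1$, which is not in $\mathbb H_a$, so $\Delta=\eta R$. The diagonal entries show that $\eta>0$. Thus (3.1) holds with $c_i=a_i(\eta/\sum_ja_j)^{1/2}$. In particular $a$ is proportional to $c$, and $c=c(\pi)$ by Lemma 3.1.

Conversely, suppose that (3.1) holds and $a$ is proportional to $c$. By (3.2), $\Delta$ is a positive multiple of $R$. The normal equations give $a^\top e=0$, so $Re=Ae$ and $\check X^\top\Delta e=0$. Hence $G$ is design-optimal.

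Finally, $G_C$ has $a_i=Cc_i(\pi)$ by (3.5). So $G_C$ is design-optimal for every product design, and $a\propto c$ is the stated condition on $g'$. ∎

### A.3 Proof of Lemma 3.2

Here $C=1$ and $c_i=m_i$. We have $M_0+M_1=1$, and $M_0-M_1=n-|U_1|$ is an integer. This gives the three cases. In each case the sample has size $n$ and inclusion probabilities $\pi$.

Two units of $U_0$ are never both included, and two units of $U_1$ are never both excluded. In either situation their covariance is $-m_im_j$.

Now let $i\in U_0$ and $j\in U_1$. In the first two cases one of the two indicators is constant and $m_im_j=0$. In the third case $\mathbb P(\delta_i=1,\delta_j=0)=2m_im_j$, so $\operatorname{Cov}(\delta_i,1-\delta_j)=m_im_j$. Thus $\Delta_{ij}=-c_ic_j$ for all $i\ne j$. ∎

### A.4 Proof of Lemma 3.3

For $\pi\in\mathcal K$ put $b_i=C-2c_i=\sqrt{C^2-4v_i}$. Then

$$
b_i^2=C^2-1+(1-2\pi_i)^2\ge C^2(1-2\pi_i)^2 .\tag{A.1}
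$$

On $\mathcal O$ we have $C>1$, so $b_i>0$, and $t_i=(1-2\pi_i)/b_i$ satisfies $|t_i|\le1/C$. The derivative of $C-\sum_i\gamma(\pi_i,C)$ with respect to $C$ is at least one. By the implicit function theorem, $c(\pi)$ is smooth on $\mathcal O$.

*Step 1: $L$ is a contraction.* Fix $u\in\mathbb H$ and let $w=Dc[u]$. Differentiating (3.2), with $C=\sum_jc_j$, gives

$$
b_iw_i+c_i\,\mathbf 1^\top w=(1-2\pi_i)u_i .
$$

Write $w=z+\kappa c$, where $z=Lu\in\mathbb H$ and $\kappa=\mathbf 1^\top w/C$. Since $c_i(b_i+C)=2v_i$, we obtain

$$
t_iu_i=z_i+2\kappa\,v_i/b_i .
$$

In the inner product $\langle u,u'\rangle=\sum_i(b_i/v_i)u_iu_i'$, the vector $(v_i/b_i)_i$ is orthogonal to $\mathbb H$. So $z$ is the orthogonal projection of $(t_iu_i)_i$ onto $\mathbb H$, and $\|Lu\|\le\|u\|/C$ in the corresponding norm.

The series (3.6) therefore converges. Its sum is the unique solution of the linear equation

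$$
\Sigma-(LP)\,\Sigma\,(LP)^\top=PP^\top,
$$

and hence is smooth in $\pi$. Every term of the series has range contained in $\mathbb H$, and the first term $PP^\top$ has range $\mathbb H$. So $\Sigma$ has range $\mathbb H$.

*Step 2: the form of $\mathcal A\Pi$.* Let $\mathcal E$ be the linear space of off-diagonal arrays $(c_i\mu_j+c_j\mu_i)_{i\ne j}$ with $\mu\in\mathbb R^N$. It is finite-dimensional, hence closed. With $u,w,z$ as in Step 1 and $i\ne j$,

$$
D^2\Pi_{ij}[u,u]=2u_iu_j-2w_iw_j-c_i\,D^2c_j[u,u]-c_j\,D^2c_i[u,u].
$$

The last two terms form an element of $\mathcal E$. So does $w_iw_j-z_iz_j$, because $w=z+\kappa c$. Consequently,

$$
D^2\Pi_{ij}[u,u]\equiv2\{u_iu_j-(Lu)_i(Lu)_j\}\pmod{\mathcal E}.
$$

Sum this relation over all columns $u$ of all the matrices $L^kP$, $k\ge0$. The left side sums to $\mathcal A\Pi_{ij}$. The right side telescopes to

$$
2(PP^\top)_{ij}=2\Big\{-\frac{c_i+c_j}{C}+\frac{Nc_ic_j}{C^2}\Big\}\qquad(i\ne j),
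$$

which also belongs to $\mathcal E$. Thus there is a vector $\mu$ with $\mathcal A\Pi_{ij}=c_i\mu_j+c_j\mu_i$ for all $i\ne j$.

*Step 3: $\mu=0$.* By (3.2), $\sum_{j\ne i}\Pi_{ij}=(n-1)\pi_i$. This is linear in $\pi$, so it is annihilated by $\mathcal A$. Writing $\mu_+=\sum_j\mu_j$, we get

$$
0=\sum_{j\ne i}(c_i\mu_j+c_j\mu_i)=c_i\mu_++b_i\mu_i .
$$

Dividing by $b_i$ and summing over $i$ gives $\mu_+(1+\sum_ic_i/b_i)=0$. Hence $\mu_+=0$, and then $\mu=0$. The diagonal entries $\Pi_{ii}=\pi_i$ are linear, so they are annihilated as well. ∎

### A.5 Proof of Theorem 3.2

Statements 1 and 2 are equivalent by Theorem 3.1. Statement 2 implies 3 by Section 3.1, and 3 implies 4 by Lemma 3.1. To prove that 4 implies 2, we show by induction on $N$, simultaneously for all integers $n$, that every $\pi\in\mathcal K$ is realizable. For $N=1$ the set $\mathcal K$ is empty.

First let $\pi\in\mathcal K\setminus\mathcal O$. If $M=1$, apply Lemma 3.2. Otherwise some $\pi_i$ equals zero or one. Then $m_i=c_i=0$, and deleting unit $i$ changes neither $M$, nor $C$, nor the other $c_j$. Realize the reduced vector by the induction hypothesis and set $\delta_i=\pi_i$. This realizes $\pi$.

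Now let $\mathcal P$ be the convex hull of the matrices $\delta\delta^\top$ over all samples of size $n$. A vector $\pi$ is realizable if and only if $\Pi(\pi)\in\mathcal P$. Let $\ell$ be any affine function that is nonnegative on $\mathcal P$, and put $f=\ell\circ\Pi$.

The root of (3.3) is unique and lies in $[1,N]$, so it depends continuously on $\pi\in\mathcal K$. Hence $f$ is continuous on $\mathcal K$. We have just shown that $f\ge0$ on $\mathcal K\setminus\mathcal O$, and Lemma 3.3 gives $\mathcal Af=0$ on $\mathcal O$.

For $\varepsilon>0$ let $f_\varepsilon(\pi)=f(\pi)-\varepsilon\sum_i\pi_i^2$. On $\mathcal O$,

$$
\mathcal Af_\varepsilon=-2\varepsilon\operatorname{tr}\Sigma<0 .
$$

At a minimum in $\mathcal O$ the Hessian along $\mathbb H$ would be positive semidefinite, which would give $\mathcal Af_\varepsilon\ge0$. So the minimum of $f_\varepsilon$ over $\mathcal K$ is attained on $\mathcal K\setminus\mathcal O$, and $f\ge-\varepsilon N$ throughout $\mathcal K$. Letting $\varepsilon\to0$ gives $\ell\{\Pi(\pi)\}\ge0$.

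The polytope $\mathcal P$ is the intersection of the closed half-spaces that contain it. Therefore $\Pi(\pi)\in\mathcal P$, which completes the induction. Under (2.1) all the $c_i(\pi)$ are positive, so the design obtained is a product design.

For the last assertions we use Hopf's strong maximum principle (Gilbarg and Trudinger, 2001, Theorem 3.5, applied locally). Let $\mathcal A$ be a pure second-order operator with continuous positive definite coefficients on a connected open set. The principle states that a $C^2$ solution of $\mathcal Af=0$ that attains its minimum in the set is constant.

Let $\pi\in\mathcal O$, and suppose that an affine function $\ell$, nonnegative on $\mathcal P$, vanishes at $\Pi(\pi)$. By Hopf's principle, $\ell\circ\Pi$ vanishes on all of $\mathcal O$. The constant vector $\bar\pi=(n/N)\mathbf 1$ belongs to $\mathcal O$, since it has $M=\min(n,N-n)\ge2$. By symmetry and the row sums, $\Pi(\bar\pi)$ is the moment matrix of simple random sampling. Thus $\ell$ has mean zero under simple random sampling, and so it vanishes at every vertex of $\mathcal P$.

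It follows that $\Pi(\pi)$ lies in the relative interior of $\mathcal P$. It is therefore a convex combination of all the vertices with positive weights. The entropy maximizer among designs with these moments then also has full support, and the Lagrange conditions give the exponential form. Linear terms can be absorbed because $\delta_i=(n-1)^{-1}\sum_{j\ne i}\delta_i\delta_j$. ∎

### A.6 Proof of Theorem 4.1

By (3.2), $q_i=v_i+c_i^2\ge v_i$, and clearly $\sum_iq_i=C^2$. By (A.1), $b_i\ge C(1-2m_i)$, so

$$
c_i=\frac{2v_i}{C+b_i}\le\frac{m_i(1-m_i)}{C(1-m_i)}=\frac{m_i}{C}.\tag{A.2}
$$

This gives $q_i\le m_i$ and part (b).

With $Q=\operatorname{diag}(q)$ we have $\Delta=Q-qq^\top/\sum_iq_i$, which is (4.1). The Hansen–Hurwitz variance is the same expression with $\pi_i$ in place of $q_i$. Since $q_i\le\pi_i$, part (a) follows.

For (c), let $\Delta'$ be the covariance matrix of another fixed-size design with the same $\pi$. The matrix $Q^{-1/2}\Delta Q^{-1/2}$ is the orthogonal projection onto the complement of $Q^{1/2}\mathbf 1$. The matrix $Q^{-1/2}\Delta'Q^{-1/2}$ annihilates $Q^{1/2}\mathbf 1$ and has trace

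$$
\sum_iv_i/q_i=\sum_i(C-c_i)/C=N-1 .
$$

By the arithmetic–geometric mean inequality, the product of its remaining $N-1$ eigenvalues is at most one, with equality if and only if $\Delta'=\Delta$. These are the eigenvalues of the form $\Delta'$ relative to $\Delta$ on $\mathbb R^N/\operatorname{span}(\mathbf 1)$. Their product is the ratio of the two determinants in (c). ∎

### A.7 Proof of Theorem 4.2

The contrast entropy has $a_i=v_i$ in the notation of A.2. Let $c_*=\max_ic_i$ and $k=C/(C-c_*)$, so that $1/k\le v_i/q_i\le1$. Write $\|z\|_q^2=\sum_iq_iz_i^2$, and let $e=\check y-\check X\beta_{\rm ce}$. We use the standard argument for Wielandt's inequality.

For $z$ in the column space of $\check X$ we have $\sum_iv_ie_iz_i=0$. Hence

$$
\Big|\sum_iq_ie_iz_i\Big|=\Big|\sum_i\Big(1-\frac{2k}{k+1}\frac{v_i}{q_i}\Big)q_ie_iz_i\Big|\le\frac{k-1}{k+1}\,\|e\|_q\|z\|_q .
$$

The column space contains $\mathbf 1$, so (4.1) gives

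$$
\min_\beta\mathcal V(\beta)=\min_z\|e-z\|_q^2\ge\frac{4k}{(k+1)^2}\|e\|_q^2\ge\frac{4k}{(k+1)^2}\,\mathcal V(\beta_{\rm ce}).
$$

By (A.2), $c_*\le1/(2C)\le C/2$. Therefore

$$
\frac{(k+1)^2}{4k}=1+\frac{c_*^2}{4C(C-c_*)}\le1+\frac1{8C^4}.
$$

By A.2, exact optimality means that $v_i/c_i=C-c_i$ is constant. This holds if and only if the $v_i$ are equal. ∎

### A.8 Proof of Proposition 1

Since $\Sigma$ is smooth with constant range $\mathbb H$, its square root is smooth on $\mathcal O$. The equation in step 3 therefore has a unique solution up to the time $\zeta$ at which it leaves all compact subsets of $\mathcal O$.

This solution is a bounded martingale, so it converges as $\tau\uparrow\zeta$, and $\mathbb E\int_0^\zeta\operatorname{tr}\Sigma\,d\tau\le N$. Because $P$ is a projection of rank $N-1$, we have $\operatorname{tr}\Sigma\ge\operatorname{tr}PP^\top\ge N-1$. Hence $\zeta<\infty$ almost surely, and the limit $\pi_\zeta$ lies in $\mathcal K\setminus\mathcal O$.

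By Itô's formula and Lemma 3.3, each $\Pi_{ij}(\pi_\tau)$ is a bounded martingale. Continuity of $\Pi$ on $\mathcal K$ gives $\mathbb E\,\Pi(\pi_\zeta)=\Pi(\pi_0)$.

Each run ends with $M=1$ or with a newly decided unit, so there are at most $N$ runs. Removing decided units does not change the remaining entries of $\Pi$, as noted in A.5. The result follows from Lemma 3.2 by iterated expectation. ∎

## References

Berger, Y. G. (1998). Rate of convergence for asymptotic variance of the Horvitz–Thompson estimator. *Journal of Statistical Planning and Inference*, 74, 149–168.

Berger, Y. G., Tirari, M. E. H., and Tillé, Y. (2003). Towards optimal regression estimation in sample surveys. *Australian and New Zealand Journal of Statistics*, 45, 319–329.

Boistard, H., Lopuhaä, H. P., and Ruiz-Gazen, A. (2012). Approximation of rejective sampling inclusion probabilities and application to high order correlations. *Electronic Journal of Statistics*, 6, 1967–1983.

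Bondesson, L. (2012). On sampling with prescribed second-order inclusion probabilities. *Scandinavian Journal of Statistics*, 39, 813–829.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 376–382.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 89–101.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91, 893–912.

Deville, J.-C. and Tillé, Y. (2005). Variance approximation under balanced sampling. *Journal of Statistical Planning and Inference*, 128, 569–591.

Gabler, S. and Schweigkoffer, R. (1990). The existence of sampling designs with preassigned inclusion probabilities. *Metrika*, 37, 87–96.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

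Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35, 1491–1523.

Hájek, J. (1981). *Sampling from a Finite Population*. Marcel Dekker.

Kim, J. K., Kwon, Y., and Qiu, Y. (2026). Bregman projection for calibration estimation in survey sampling. arXiv:2603.20780.

Kwon, Y., Kim, J. K., and Qiu, Y. (2025). Debiased calibration estimation using generalized entropy in survey sampling. *Journal of the American Statistical Association*. doi:10.1080/01621459.2025.2537452.

Matei, A. and Tillé, Y. (2005). Evaluation of variance approximations and estimators in maximum entropy sampling with unequal probability and fixed sample size. *Journal of Official Statistics*, 21, 543–570.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *International Statistical Review*, 55, 191–202.

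Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 395–414.

Sampford, M. R. (1967). On sampling without replacement with unequal probabilities of selection. *Biometrika*, 54, 499–513.

Sinha, B. K. (1973). On sampling schemes to realize preassigned sets of inclusion probabilities of first two orders. *Calcutta Statistical Association Bulletin*, 22, 89–100.

Tan, Z. (2013). Simple design-efficient calibration estimators for rejective and high-entropy sampling. *Biometrika*, 100, 399–415.
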